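# The integrality gap of the linear integer programming bound for maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Williams bounded the maximum-entropy sampling problem by a linear integer program built from a partition of the $n$ random variables. We determine how much can be lost by dropping integrality. Nothing is lost if the blocks have at most three elements. If they have at most $m$ elements, the loss is at most $\frac m2\ln\frac43$, and the constant is best possible. The reason is a sharp bound on how far the optimal entropy can be from a concave function of the sample size $s$. The extremal matrices also defeat every upper bound that is concave in $s$, including the spectral, NLP, linx and factorization bounds. Branch-and-bound that uses such bounds and branches on single indices needs $2^{\Omega(n)}$ nodes in the worst case, even for bounded condition number. Finally, we show that a best partition can be found in polynomial time when $m=2$, and that finding one is NP-hard for each fixed $m\ge3$.

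**Key words.** maximum-entropy sampling – integrality gap – principal minors – Lagrangian duality – branch-and-bound – matching

## Introduction

Let $C$ be a real symmetric positive definite matrix with rows and columns indexed by a set $N$ of $n$ elements. For $S\subset N$, write $H(S):=\ln\det C[S,S]$, with $H(\emptyset)=0$. For $B\subset N$ and $0\le k\le|B|$, put
$$f_k(B):=\max\{H(S): S\subset B,\ |S|=k\}.$$
Given $0<s<n$, the *maximum-entropy sampling problem* asks for $z:=f_s(N)$. It is NP-hard [15]. Fampa and Lee [11] survey the upper bounds that are used to solve it by branch-and-bound.

Lee and Williams [16] associated with each partition $\mathcal N=(N_1,\dots,N_p)$ of $N$ the bound
$$
\begin{aligned}
g_s(\mathcal N):=\max\ &\sum_{i=1}^p\sum_{k=0}^{|N_i|}f_k(N_i)\,x_k(i)\\
\text{subject to }&\sum_{k}x_k(i)=1\quad(i=1,\dots,p),\qquad \sum_{i,k}k\,x_k(i)=s,\qquad x_k(i)\in\{0,1\}.
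\end{aligned}
$$
Equivalently, $g_s(\mathcal N)=\max_{|S|=s}\sum_iH(S\cap N_i)$, which is at least $z$ by Fischer's inequality. They suggested the linear-programming relaxation as a cheaper alternative, but did not analyze it. We denote its value by $\hat g_s(\mathcal N)$, and we ask how large $\hat g_s(\mathcal N)-g_s(\mathcal N)$ can be.

This is a question about concavity. Let $k\mapsto\hat f_k(B)$ be the least concave majorant of $k\mapsto f_k(B)$, and let $\hat z:=\hat f_s(N)$. Then $\hat z$ is the value of the relaxation for the one-block partition. It is also the Lagrangian bound
$$\hat z=\min_\tau\Big\{s\tau+\max_{S\subset N}\big(H(S)-\tau|S|\big)\Big\}.$$
We show that the worst case of $\hat z-z$, over all $C$ of order $n$ and all $s$, is $\alpha n-O(\sqrt{n\ln n})$, where
$$\alpha:=\tfrac12\ln\tfrac43=0.14384\ldots$$

We have not found this question in the literature. Two lines of work come close.

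First, principal minors are discretely concave after tropicalization (Brändén [7]; Al Ahmadieh, Rincón, Vinzant and Yu [1]), and they satisfy single-element exchange inequalities up to polynomial factors (see Anari and Vuong [2] and the references therein). The case $r=q=1$ of our Proposition 1 is an inequality of that kind. To obtain the constant $\alpha$, we must move linearly many elements at once.

Second, Li and Xie [17] showed that Nikolov's factorization bound [19] exceeds $z$ by at most $s\ln(s/n)+\ln\binom ns$. Shen and Kılınç-Karzan [20] derived a related guarantee for the scaled linx bound. The factorization bound is at least $\hat z$ (see Section 3), so the result of [17] bounds $\hat z-z$ by about $0.347n$ when $s=n/2$.

In Section 1, we prove the upper bounds on the gap. In Section 2, we construct matrices that nearly attain them, for every $n$ and $s$. In Section 3, we draw consequences for other bounds and for branch-and-bound. In Section 4, we determine the complexity of finding a best partition with bounded blocks, which was left open in [16]. The standard matrix facts that we use can be found in [13].

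## 1. An upper bound on the gap

For integers $a\ge0$ and $r,q\ge1$, we always write $d:=r+q$ and $b:=a+d$. We define
$$\gamma(a,r,q):=\frac qd\ln\binom br+\frac rd\ln\binom bq-\ln\binom dr ,$$
$$\Gamma(n,s):=\max\{\gamma(a,r,q):\ a+r\le s,\ a+q\le n-s\}.$$

**Proposition 1.** *Let $A,B\subset N$ satisfy $|A|=s-r$ and $|B|=s+q$, where $r,q\ge1$, and let $a:=|A\setminus B|$. Then*
$$\frac qd\,H(A)+\frac rd\,H(B)\le z+\gamma(a,r,q).$$

*Proof.* Passing to the Schur complement of $C[A\cap B,A\cap B]$ subtracts $H(A\cap B)$ from the entropy of every set that contains $A\cap B$. So we may assume that $A$ and $B$ are disjoint. Then $|A|=a$, $|B|=b$ and $s=a+r$.

Let $\lambda_1\ge\dots\ge\lambda_b$ be the eigenvalues of $C[B,B]$. Let $\nu$ be the geometric mean of the $d$ least of them, $\lambda_{a+1},\dots,\lambda_b$. Write $e_k$ for the $k$-th elementary symmetric function. We build $s$-sets in two ways.

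First, we add $r$ elements of $B$ to $A$. The matrix
$$D:=C[B,B]-C[B,A]\,C[A,A]^{-1}C[A,B]$$
is positive definite, and it differs from $C[B,B]$ by a matrix of rank at most $a$. By Weyl's inequalities, its $i$-th greatest eigenvalue is at least $\lambda_{a+i}$, for $i=1,\dots,d$. Using the arithmetic–geometric mean inequality, we get
$$\binom br e^{z-H(A)}\ \ge\sum_{J\subset B:\,|J|=r}\det D[J,J]\ \ge\ e_r(\lambda_{a+1},\dots,\lambda_b)\ \ge\ \binom dr\nu^{r}.$$

Second, we remove $q$ elements from $B$. By Jacobi's identity for complementary minors,
$$\binom bq e^{z-H(B)}\ \ge\sum_{J\subset B:\,|J|=q}\det\big(C[B,B]^{-1}\big)[J,J]\ \ge\ e_q(\lambda_{a+1}^{-1},\dots,\lambda_b^{-1})\ \ge\ \binom dq\nu^{-q}.$$

Raise the first inequality to the power $q/d$ and the second to the power $r/d$, and multiply. The powers of $\nu$ cancel. Since $\binom dq=\binom dr$, taking logarithms gives the result. □

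**Proposition 2.** *We have $\hat z-z\le\Gamma(n,s)\le\alpha n$, and $\hat z=z$ when $n\le3$. Moreover, for all $r\ge1$,*
$$\gamma(2r,r,r)\ge6r\alpha-\ln2. \tag{1}$$

*Proof.* If $\hat z>z$, then $\hat z=\frac qdH(A)+\frac rdH(B)$ for some $A$ and $B$ as in Proposition 1. We have $a\le|A|=s-r$ and $a\le n-|B|=n-s-q$. This gives $\hat z-z\le\Gamma(n,s)$.

The constraints defining $\Gamma(n,s)$ imply $2a+d\le n$. For $n\le3$ this forces $a=0$, and $\gamma(0,r,q)=0$.

Next, $\binom br/\binom dr=\prod_{i=1}^a\frac{i+d}{i+q}$, and the same holds with $r$ and $q$ interchanged. Hence
$$\gamma(a,r,q)=\sum_{i=1}^a\Big(\ln(i+d)-\frac qd\ln(i+q)-\frac rd\ln(i+r)\Big)\le\sum_{i=1}^a\varphi(i),$$
where $\varphi(t):=\ln\frac{t+d}{t+d/2}$. The inequality follows from the convexity of $x\mapsto x\ln(i+x)$, and it is an equation when $r=q$.

The function $\varphi$ is positive and decreasing, with $\varphi(0)=\ln2$, $\varphi(d)=2\alpha$ and $\int_0^d\varphi=3\alpha d$. Therefore
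$$\gamma(a,r,q)-2\alpha a\ \le\int_0^a(\varphi-2\alpha)\ \le\int_0^d(\varphi-2\alpha)=\alpha d.$$
So $\gamma(a,r,q)\le\alpha(2a+d)\le\alpha n$.

Finally, for $a=d=2r$ we have $\sum_{i=1}^d\varphi(i)\ge\int_0^d\varphi-\varphi(0)$, which is (1). □

We now return to arbitrary partitions. As in any multiple-choice knapsack problem (see [21]), only one block needs to be fractional. So the gap does not grow with the number of blocks.

**Proposition 3.** *If every block of $\mathcal N$ has at most $m$ elements, then*
$$g_s(\mathcal N)\le\hat g_s(\mathcal N)\le g_s(\mathcal N)+\alpha m.$$
*If $m\le3$, then $\hat g_s(\mathcal N)=g_s(\mathcal N)$.*

*Proof.* The relaxation has $p+1$ equations, so it has an optimal solution with at most $p+1$ positive variables. Every block has a positive variable, so at most one block $N_i$ is fractional.

The number $t:=\sum_kk\,x_k(i)$ is an integer, because $s$ and the contributions of the other blocks are integers. Block $N_i$ contributes at most $\hat f_t(N_i)$ to the objective. Replace its variables by the integer choice $x_t(i)=1$. This preserves feasibility and costs at most $\hat f_t(N_i)-f_t(N_i)$. Now apply Proposition 2 to $C[N_i,N_i]$. □

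*Example 1.* Concavity can fail with four elements. Consider the positive definite matrix
$$C=\begin{pmatrix}7&4&4&4\\4&4&2&2\\4&2&4&2\\4&2&2&4\end{pmatrix}.$$
Its greatest principal minors of orders $1,2,3$ are $7,12,32$. For $s=2$, we get $\hat z\ge\frac12\ln224>\ln12=z$.

## 2. Matrices that nearly attain the bound

We need an orthogonal matrix none of whose minors is much larger than average. A random one will do. The moment formula in the following proof is classical (see [18]). Part (ii) is needed only in Section 3.

**Lemma 1.** *For each $b\ge2$ there is a number $\rho\ge1$, with $\ln\rho=O(\sqrt{b\ln b})$, that has the following property. For each $1\le h\le b$, some orthogonal matrix $U$ of order $b$ satisfies*

*(i) $\det U[I,J]^2\le\rho\binom bk^{-1}$ whenever $|I|=|J|=k$, for every $k$;*

*(ii) $\det U[I,J]^2\ge2^{-4h-8}\binom bh^{-9}$ whenever $|I|=|J|=h$.*

*Proof.* Choose $U$ from Haar measure, and let $Y:=\det U[I,J]^2$, where $|I|=|J|=k$. Let $\xi_j$ denote a chi-squared variable with $j$ degrees of freedom.

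A $b\times k$ standard Gaussian matrix $G$ factors as $QR$, where $Q$ is distributed as $k$ columns of $U$ and is independent of $R$. The squared determinant of the rows $I$ of $G$ is therefore distributed as $Y\det(G^{T}G)$, with the two factors independent. By Gram–Schmidt, that squared determinant is distributed as a product of independent $\xi_1,\dots,\xi_k$, and $\det(G^TG)$ as a product of independent $\xi_{b-k+1},\dots,\xi_b$. Hence, for $t>-1/2$,
$$\mathbb E\,Y^t=\prod_{i=1}^k\frac{\mathbb E\,\xi_i^t}{\mathbb E\,\xi_{b-k+i}^t}. \tag{2}$$

For a positive integer $t$, we have $\mathbb E\,\xi_j^t=\prod_{l=0}^{t-1}(j+2l)$. So (2) gives
$$\mathbb E\Big[\Big(\tbinom bkY\Big)^t\Big]\le\prod_{l=0}^{t-1}\binom{k+2l}{k}\le(b+1)^{t^2}.$$
There are at most $4^b$ square submatrices. Apply Markov's inequality to the sum of $(\binom bkY)^t$ over all of them. With probability at least $3/4$, (i) holds with $\rho:=4^{(b+1)/t}(b+1)^t$. We take $t:=\lceil\sqrt{b/\ln b}\,\rceil$.

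Next, $\xi_j/j$ is an average of $j$ copies of $\xi_1$, and $x\mapsto x^{-1/4}$ is convex. So
$$1\le\mathbb E\,(\xi_j/j)^{-1/4}\le\mathbb E\,\xi_1^{-1/4}=1.72\ldots<2 .$$
For $k=h$, (2) now gives $\mathbb E\,(\binom bhY)^{-1/4}\le2^h$. By Markov's inequality, with probability at least $3/4$, all $\binom bh^2$ submatrices of order $h$ satisfy $(\binom bhY)^{-1/4}\le2^{h+2}\binom bh^2$. This is (ii). So (i) and (ii) hold together with positive probability. □

We now describe the matrices. Fix $a,r,q\ge1$, and take $U$ of order $b$ from Lemma 1. Index the columns of $U$ by $K:=\{1,\dots,b\}$, and index its rows by a set $B$ disjoint from $K$. Let $A:=\{1,\dots,a\}$ and $N:=A\cup B$. For $u,\epsilon>0$, let
$$Z:=\begin{pmatrix}\sqrt u\,I_a&0\\ U[B,A]&\sqrt\epsilon\;U[B,K\setminus A]\end{pmatrix},\qquad C:=ZZ^T+\epsilon^2I .$$
The rows of $Z$ are indexed by $N$ and its columns by $K$.

Expanding $\det C[S,S]$ in the principal minors of $ZZ^T$, and then using the Cauchy–Binet formula, we obtain
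$$\det C[S,S]=\sum_{T,R}\ \epsilon^{\,2|S\setminus T|+|R\setminus A|}\ u^{|T\cap A|}\ \det U[T\cap B,\,R\setminus T]^2. \tag{3}$$
The sum is over all $T\subset S$ and $R\subset K$ with $|R|=|T|$ and $T\cap A\subset R$.

Suppose that $|S|=a+r$, and put $x:=|S\setminus T|$ and $y:=|A\setminus R|$. Then $|R\setminus A|=r-x+y$, so the exponent of $\epsilon$ in (3) is
$$r+x+y. \tag{4}$$

**Proposition 4.** *For all $0<s<n$, the supremum over positive definite $C$ of order $n$ satisfies*
$$\Gamma(n,s)-O(\sqrt{n\ln n})\ \le\ \sup_C\,(\hat z-z)\ \le\ \Gamma(n,s),$$
*with an absolute implied constant. For $s=\lfloor n/2\rfloor$, the supremum is $\alpha n-O(\sqrt{n\ln n})$.*

*Proof.* The upper bound is Proposition 2. Let $(a,r,q)$ attain $\Gamma(n,s)$. We may assume that $a\ge1$, since otherwise $\Gamma(n,s)=0$.

Suppose first that $s=a+r$ and $n=a+b$. Use the matrix above with $u^a:=\binom br/\binom bq$, and let $\epsilon\to0$. Let $|S|=s$ and $j:=|A\setminus S|$, so that $|S\cap B|=r+j$.

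By (4), the terms of order $\epsilon^r$ in (3) are those with $T=S$ and $R\supset A$. There are $\binom dr$ of them, and all other terms are $O(\epsilon^{r+1})$. By Lemma 1(i),
$$\det C[S,S]\le\epsilon^r\rho\binom dr\frac{u^{a-j}}{\binom b{r+j}}+O(\epsilon^{r+1}).$$
The logarithm of $u^{a-j}/\binom b{r+j}$ is convex in $j\in\{0,\dots,a\}$. By the choice of $u$, this ratio equals $1/\binom bq$ at both endpoints. Hence
$$z\le r\ln\epsilon+\ln\rho+\ln\binom dr-\ln\binom bq+o(1).$$

On the other hand, (3) gives $\det C[A,A]\ge u^a$ and $\det C[B,B]\ge\epsilon^d$. So
$$\hat z\ge\frac qdH(A)+\frac rdH(B)\ge\frac qd\Big(\ln\binom br-\ln\binom bq\Big)+r\ln\epsilon .$$
Subtracting, we find that $\hat z-z\ge\gamma(a,r,q)-\ln\rho-o(1)$.

For general $n$ and $s$, append $s-a-r$ independent variables of variance $L$ and $n-s-a-q$ independent variables of variance $1/L$. For large $L$, an optimal $s$-set contains all of the former and none of the latter. Adding the former to both $A$ and $B$ gives the same lower bound on $\hat z-z$.

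The last claim follows from (1) with $r=\lfloor n/6\rfloor$. □

Taking the one-block partition, we see that the constant $\alpha$ in Proposition 3 cannot be lowered.

## 3. Comparison with other bounds

We call an upper bound *concave* if, once its parameters are frozen, it is a concave function of $s$ that is valid for every $s$. Such a bound is at least $\hat z$. This remains true if the parameters are tuned for the given $s$, because it holds for each choice separately. Most of the bounds in use are concave (see [11] for the formulas).

- The diagonal, spectral, spectral partition and masked spectral bounds [5, 12, 15] are sums of the $s$ greatest numbers in a list that does not depend on $s$.
- The NLP bounds [4] and the linx bound [3] maximize a concave function over $\{x\in[0,1]^N:\sum_jx_j=s\}$. The function agrees with $H$ at every vertex of the cube. It does not depend on $s$, once we write the scaling correction in terms of $x$. The same holds with generalized scaling, and for mixtures of these bounds.
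- The factorization bound [19], for $C=FF^T$, is a minimum over positive definite $\Theta$. The quantity minimized is the sum of the $s$ greatest numbers $-1-\ln\lambda_l(\Theta)$ plus the sum of the $s$ greatest diagonal entries of $F\Theta F^T$.

Masking and passing to the complementary problem both preserve concavity. We make no claim about the BQP bound, whose lifted constraints involve $s$ differently.

The relaxation $\hat g_s(\mathcal N)$ is concave as well. So Proposition 3 gives, for blocks of at most $m$ elements,
$$g_s(\mathcal N)\ge\hat z-\alpha m. \tag{5}$$
The same holds for the complementary version of $g_s(\mathcal N)$.

Consequently, on the matrices of Proposition 4 with $s=\lfloor n/2\rfloor$, every concave bound has a gap of at least $\alpha n-o(n)$. Every partition with blocks of at most $m$ elements leaves a gap of at least $\alpha(n-m)-o(n)$. Masking can improve the linx bound by an amount linear in $n$ [8], but no mask can bring the gap below $\alpha n-o(n)$ on these matrices.

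A linear gap also survives branching. We consider branch-and-bound algorithms that split a subproblem by fixing one index in or out, and that discard a subproblem with several feasible solutions only if its upper bound is at most $z$. The branching rule is arbitrary, and $z$ may be known from the start. Exponential lower bounds of this kind are familiar for linear integer programs (see [9]).

**Proposition 5.** *For every sufficiently large multiple $n$ of $6$, there is a positive definite $C$ of order $n$, with condition number bounded by an absolute constant, that has the following property for $s=n/2$. Suppose that each subproblem is bounded by concave bounds, or by the linear integer programming bound (original or complementary) with blocks of at most $n/10$ elements. Then every such branch-and-bound tree has at least $2^{\lfloor n/500\rfloor}$ leaves.*

*Proof.* Use the matrix of Section 2 with
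$$r=q=n/6,\qquad a=d=2r,\qquad b=4r,\qquad u=1,\qquad\epsilon=10^{-8},$$
and with $h:=\lfloor n/500\rfloor$ in Lemma 1. The matrix $Z^TZ$ is diagonal, with diagonal entries $2$ and $\epsilon$. So the eigenvalues of $C$ lie in $[\epsilon^2,2+\epsilon^2]$.

We first bound $z$ from above. Let $|S|=s=3r$. For given $x$ and $y$, the sum (3) has at most $\binom sx\binom ay\binom dr$ terms, because $\binom dr$ is the central binomial coefficient. By (4) and Lemma 1(i), each term is at most $\epsilon^{r+x+y}\rho/\binom bk$, where $k:=|T\cap B|$ satisfies $r-x\le k\le3r$.

We claim that $\binom br\le\binom bk\binom bx$. If $k\ge r$, then already $\binom br\le\binom bk$. If $k<r$, then $\binom br\le\binom bk\binom b{r-k}$, and $\binom b{r-k}\le\binom bx$ because $r-k\le x\le3r$. Therefore
$$\det C[S,S]\le\rho\,\epsilon^r\frac{\binom dr}{\binom br}\sum_x\binom sx\binom bx\epsilon^x\sum_y\binom ay\epsilon^y\le\rho\,\epsilon^re^{-\gamma(2r,r,r)}(1+\sqrt\epsilon)^{s+b+a}.$$
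Since $s+b+a=3n/2$, it follows from (1) that
$$z\le r\ln\epsilon-0.1436\,n+o(n). \tag{6}$$

Now consider a subproblem in which $F_0$ is fixed out and $F_1$ is fixed in, where $|F_0|+|F_1|\le h$. Since $a,b\ge2h$, for each $i\in\{0,1\}$ we can choose $h$-element sets $A_i\subset A$ and $B_i\subset B$ that avoid $F_{1-i}$ and satisfy $F_i\subset A_i\cup B_i$. Put
$$S^-:=(A\setminus A_0)\cup B_1,\qquad S^+:=A_1\cup(B\setminus B_0).$$
Both sets contain $F_1$ and avoid $F_0$. Their sizes are $s-r$ and $s+r$.

Let $\mu:=2^{-4h-8}\binom bh^{-9}$. The term of (3) with $T=S^-$ and $R=A$ gives
$$\det C[S^-,S^-]\ge\det U[B_1,A_0]^2\ge\mu.$$
Complementary minors of an orthogonal matrix agree up to sign. So the term with $T=S^+$ and $R=K$ gives
$$\det C[S^+,S^+]\ge\epsilon^d\det U[B\setminus B_0,K\setminus A_1]^2=\epsilon^d\det U[B_0,A_1]^2\ge\epsilon^d\mu .$$

Thus the value of $\hat z$ for the subproblem, including the constant $H(F_1)$, is at least
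$$\tfrac12H(S^-)+\tfrac12H(S^+)\ge r\ln\epsilon+\ln\mu.$$
We have $\ln\binom bh\le h\ln(eb/h)\le\frac n{500}\ln\frac{1000e}3$, so $\ln\mu\ge-0.1282\,n-8\ln2$. Comparing with (6), we see that for large $n$ this value of $\hat z$ is at least $z+0.015\,n$.

Since $\alpha/10<0.015$, inequality (5) shows that none of the permitted bounds can discard the subproblem. Hence the tree contains a complete binary tree of depth $h$. □

## 4. Calculating a best partition

Lee and Williams [16, Section 4] left open the complexity of minimizing $g_s(\mathcal N)$ over partitions, even for blocks of at most two elements. Concavity settles that case. We combine it with a threshold enumeration of the kind that Bertsimas and Sim [6] use in robust optimization.

For a block $B$ and $1\le k\le|B|$, let $\delta_k(B):=f_k(B)-f_{k-1}(B)$. If $|B|\le3$, then these increments are nonincreasing in $k$, by Proposition 2. So, for blocks of at most three elements, $g_s(\mathcal N)$ is simply the sum of the $s$ greatest of the $n$ increments. It follows that
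$$g_s(\mathcal N)=\min_\tau\Big\{s\tau+\sum_{i=1}^pw_\tau(N_i)\Big\},\qquad w_\tau(B):=\sum_{k=1}^{|B|}\max\{\delta_k(B)-\tau,\,0\}. \tag{7}$$
The minimum is attained when $\tau$ is the $s$-th greatest increment.

**Proposition 6.** *Among partitions with blocks of at most two elements, one that minimizes $g_s(\mathcal N)$ can be found by solving at most $n(n+1)/2$ maximum-weight matching problems on $n$ vertices. For rational $C$, this takes polynomial time.*

*Proof.* Let $\mathcal T$ consist of the $n$ numbers $\ln C_{jj}$ and the $\binom n2$ numbers $\delta_2(\{j,l\})$. Every increment of every admissible block lies in $\mathcal T$. By (7),
$$\min_{\mathcal N}g_s(\mathcal N)=\min_{\tau\in\mathcal T}\Big\{s\tau+\min_{\mathcal N}\sum_iw_\tau(N_i)\Big\},$$
and a partition that attains the right-hand side is optimal.

For fixed $\tau$, the two-element blocks of $\mathcal N$ form a matching in the complete graph on $N$. So the inner problem asks for a maximum-weight matching, where edge $\{j,l\}$ has weight
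$$w_\tau(\{j\})+w_\tau(\{l\})-w_\tau(\{j,l\}).$$
This can be solved by Edmonds' algorithm [10].

For rational $C$, the weight of any matching is the logarithm of a rational number of polynomial size. So distinct weights can be told apart using polynomially many bits of precision. □

**Proposition 7.** *For each fixed $m\ge3$, minimizing $g_s(\mathcal N)$ over partitions with blocks of at most $m$ elements is NP-hard, even when $s=n/2$.*

*Proof.* For fixed $m\ge3$, it is NP-complete to decide whether the vertex set $V$ of a graph can be partitioned into cliques of size $m$ (Kirkpatrick and Hell [14]). Let $E$ be the adjacency matrix, and let $v:=|V|$, which we may assume is a multiple of $m$. Put
$$C:=\Big(I_v-\frac1{2v}E\Big)\oplus\frac12I_v,\qquad s:=v .$$

The first summand has all eigenvalues greater than $1/2$. So adding an element of $V$ to any set raises $H$ by more than $\ln\frac12$, while adding any other element raises it by exactly $\ln\frac12$. Hence $S=V$ maximizes $\sum_iH(S\cap N_i)$ over $s$-sets, and $g_s(\mathcal N)=\sum_iH(N_i\cap V)$.

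For $B\subset V$, we have
$$H(B)=-\sum_{l\ge2}\frac{\operatorname{tr}\big(E[B,B]^l\big)}{l\,(2v)^l}.$$
The trace counts closed walks of length $l$ inside $B$. If $|B|\le m$, then a vertex of $B$ starts at most as many such walks as a vertex of the complete graph $K_m$. For $l=2$, equality requires degree $m-1$ inside $B$. Writing $E_m$ for the adjacency matrix of $K_m$, we conclude that
$$g_s(\mathcal N)\ge\frac vm\ln\det\Big(I_m-\frac1{2v}E_m\Big).$$
Equality holds exactly when every nonempty $N_i\cap V$ is a clique of size $m$. □

All of our results concern the worst case, and we have not measured $\hat z-z$ on monitoring data. We do not know the true order of the error term in Proposition 4, nor whether the BQP bound escapes Proposition 5.
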